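\documentclass[11pt,english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slc}{\mathrm{SLC}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\pr}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Every Polyhedron Has Circuit Diameter $O(m^{5/3}\,\polylog\, m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
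\maketitle

\begin{abstract}
A \emph{circuit walk} moves through a polyhedron $P=\{x\in\R^n:Ax=b,\ x\ge\zero\}$ by maximal steps along support-minimal vectors of $\ker(A)$.
Dadush, Kober and Koh (2026) bounded the length of a shortest circuit walk to the optimal face of a linear program by $O(n^2\log n)$ times its total straight line complexity.
Natura (2026) then obtained the bound $n+O(m^2\log m)$, where $m$ is the number of equations.

We prove that any vertex of $P$ can be reached from any point of $P$ in $n-m+O(m^{5/3}\,\polylog\, m)$ circuit steps, and that the circuit diameter of $P$ is $O(m^{5/3}\,\polylog\, m)$.
These bounds hold for arbitrary real $A$ and $b$.
The construction treats about $m^{2/3}$ coordinates at a time, and it performs most of its work in coordinate subspaces of small dimension.
\end{abstract}

\section{Introduction}

A simplex path follows the edges of a polyhedron.
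A \emph{circuit walk} may use any direction that is an edge direction for some right-hand side, but it must still continue each step until it meets the boundary.
Without this last rule, a linear number of steps would join any two points.
With it, a step can overshoot and spoil coordinates that were already in place.
Existing general constructions repair this damage with at least a linear number of steps for each coordinate they settle.
This leads to the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\smallskip\itshape
Can a circuit walk share the cost of this repair among many coordinates, whatever the conditioning of the polyhedron?
\smallskip}}
\end{center}

To be precise, consider the linear program
\begin{equation}\label{lp}
\min\{\pr{c}{x}:Ax=b,\ x\ge\zero\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m\ge2$, and let $P$ be its feasible region.
An \emph{elementary vector} is a nonzero vector of $\ker(A)$ with inclusion-minimal support.
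A \emph{circuit step} from $x\in P$ leads to $x+\alpha g$, where $g$ is elementary and $\alpha>0$ is maximal subject to $x+\alpha g\in P$.
A circuit walk is a sequence of circuit steps.
The \emph{circuit diameter}, due to Borgwardt, Finhold and Hemmecke~\cite{BFH15}, is the least $\ell$ such that every vertex can be reached from every other vertex in at most $\ell$ steps.

\paragraph{Straight Line Complexity}
Let $x^{\mathfrak m}_i(g)$ be the largest value of $x_i$ over the feasible points with optimality gap at most $g$.
Let $\slc_{1/2}(x^{\mathfrak m}_i,g)$ be the number of linear pieces needed to approximate this function within a factor of two on $[0,g]$.
These quantities govern path-following interior point methods~\cite{ADL25}.
Dadush, Kober and Koh~\cite[Theorem~1]{DKK26} proved that a point with gap $g$ is joined to the optimal face by a circuit walk of length
\begin{equation}\label{eq:dkk}
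O\Big(n^2\log n\sum_{i\in[n]}\slc_{1/2}(x^{\mathfrak m}_i,g)\Big).
\end{equation}
The sum is at least $n$, and it can be exponential~\cite{ABGJ18}.

\paragraph{A Strongly Polynomial Bound}
Natura~\cite[Theorem~3.1]{N26} removed the dependence on straight line complexity.
He showed that $n+O(m^2\log m)$ steps suffice to reach any vertex from any feasible point, and that the circuit diameter is $O(m^2\log m)$.
To our knowledge, these are the best general bounds in the literature.

\subsection{Our Contributions}

We lower the exponent from $2$ to $5/3$.

\begin{theorem}\label{main}
For every $x\in P$ and every vertex $x^*$ of $P$, there is a circuit walk from $x$ to $x^*$ of length at most
\[n-m+O\big(m^{5/3}\,\polylog\, m\big).\]
In particular, if \eqref{lp} is bounded, this many steps lead from any feasible point to the optimal face.
If $x$ is a vertex, the term $n-m$ can be dropped.
\end{theorem}

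This is smaller than \eqref{eq:dkk} by a polynomial factor on every instance.
Since a pointed polyhedron in inequality form is described by its slack vectors, we also get the following.

\begin{corollary}\label{cor}
Let $A\in\R^{m\times n}$ have rank $m$.
The circuit diameter of $\{x\in\R^n:Ax=b,\ x\ge\zero\}$ is $O(m^{5/3}\,\polylog\, m)$, and that of $\{y\in\R^m:A^\top y\le c\}$ is $O((n-m)^{5/3}\,\polylog\, n)$.
\end{corollary}

For comparison, \cite{DKK26} gives $O(mn^4\log^2n)$ for both polyhedra when $A$ has at most two nonzeros per column.

Our results concern the existence of short walks.
The construction uses the target vertex, so it does not replace the augmentation algorithm of~\cite[Theorem~2]{DKK26}.
Unlike the walks of~\cite{DKK26,N26}, ours need not be monotone in the objective.

\subsection{Technical Overview}

We may assume $n=O(m)$, and we write $\tO$ to hide powers of $\log n$.
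As in~\cite{DKNV24,N26}, a coordinate is \emph{trapped} if $x_j\le n^3x^*_j$.
When all coordinates are trapped, $x=x^*$.
One can move towards any feasible point $v$ at a geometric rate, paying $\tO(d)$ steps per halving, where $d$ is the dimension of a coordinate subspace of $\ker(A)$ that contains $v-x$.
We therefore look for intermediate targets $v$ that \emph{agree exactly} with $x$ in many coordinates.

Consider the segment from $x$ to $x^*$ on a logarithmic scale.
Two kinds of events occur along it: a coordinate becomes trapped, or we pass a singular value that compares the untrapped coordinates with the trapped ones.
After passing $k$ events, we can trap $k/2$ more coordinates.
A \emph{phase} passes $k\ge\gamma\approx n^{2/3}$ events.
These involve only $k$ directions, so the target can be shifted within a subspace of codimension about $k$.

Our first ingredient uses this freedom to make the target agree with the trapped coordinates of $x$.
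An exact agreement is fragile, because an arbitrarily small change of the target can make a coordinate negative.
We construct a robust version, in which some coordinates are frozen and others have room to grow.
It tolerates perturbations of size $2^{-\tO(\gamma)}$ and leaves only $\tO(n/\gamma)$ extra dimensions.

Our second ingredient handles the untrapped coordinates.
In each \emph{round} at least one of them is sent to a very low \emph{floor}, and the floor is then raised.
Raising the floor ensures that coordinates on it never have to decrease, which makes agreement with them easy.
It also undoes earlier progress, so after a \emph{sweep} of $3\gamma$ rounds we restart with a deeper floor.
About $n/\gamma$ sweeps bring all coordinates to the floor.
Each sweep has a fixed cost of $\tO(n)$.
An event adds to the dimension in only $\tO(1)$ sweeps on average, and so costs $\tO(\gamma)$.
A phase thus takes $\tO(n^2/\gamma+k\gamma)=\tO(kn^{2/3})$ steps.

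\subsection{Related Work}

Dadush, Koh, Natura and V\'egh~\cite{DKNV24} bounded the circuit diameter in terms of the circuit imbalance of $A$.
Trapped coordinates and the descent argument of Lemma~\ref{descent} come from their paper and from~\cite{N26}.
Lemma~\ref{hit} is a variant of Natura's elimination step.
Counting singular values to measure progress is an idea from~\cite{ADL25}, which was brought to circuit walks in~\cite{DKK26}.
Our rising floor is modelled on the growing thresholds in the \textsc{Long-Steps} routine of~\cite{DKK26}.
Fixing many coordinates by passing to a vertex of an auxiliary polytope is in the spirit of Beck and Fiala~\cite{BF81}.

Onn~\cite{O24} computed circuit walks of weakly polynomial length from an optimal solution.
Black, N\"obel and Steiner~\cite{BNS25} showed that shortest monotone circuit walks are hard to approximate, even in polygons.
For quasipolynomial bounds on edge walks, see~\cite{KK92,LGY26}.

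\subsection{Paper Organization}
Section~\ref{sec:prelims} collects notation and three basic lemmas, whose proofs are in Appendix~\ref{app}.
Section~\ref{sec:game} develops the robust agreement, and Section~\ref{sec:sweep} constructs a sweep.
Section~\ref{sec:bound} amortizes over sweeps and proves Theorem~\ref{main}.

\section{Preliminaries}\label{sec:prelims}

Until the proof of Theorem~\ref{main}, $n$ is a sufficiently large upper bound on the number of variables, and $A$ may have any rank.
Logarithms are to base two.
Quotients, maxima and inequalities of vectors are coordinatewise.
We write $\|h\|_I$ for the Euclidean norm of $h_I$.
For a subspace $W$ and an index set $Z$, let $W[Z]:=\{h\in W:h_Z=\zero\}$.
A \emph{coordinate subspace} is one of the form $\ker(A)[Z]$; its elementary vectors are elementary in $\ker(A)$.
Positive rescaling of the variables preserves circuit walks.

We use the parameters
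\begin{align*}
\gamma&:=\lceil n^{2/3}\rceil, & \nu_0&:=(n/\gamma)\log^2n, & \xi&:=\log^{-3}n, & r&:=\lceil\log^4n\rceil,\\
Q&:=2^{\log^4n}, & \Lambda&:=Q^{4r+2}, & \Gamma&:=\Lambda^{10}, & \Delta&:=\Gamma^\gamma,\\
\Theta&:=\Delta^{100r^2}, & p&:=300r^2, & \eps&:=\Theta^{-3}=\Delta^{-p}.
\end{align*}
Note that $r$, $p$ and $\log\Gamma$ are all $\tO(1)$.

\subsection{Two Kinds of Circuit Steps}

The first lemma moves towards a feasible point.

\begin{lemma}[Descent]\label{descent}
Let $W$ be a coordinate subspace of dimension $d$, let $x,v\in P$ with $v-x\in W$, and let $0<\delta<1$.
Then $O(d\log(n/\delta))$ circuit steps with directions in $W$ lead from $x$ to a point $x'\le\max\{\delta x,n^3v\}$.
\end{lemma}

The second lemma zeroes a coordinate of a set $R$, given a direction that barely affects the other coordinates.
Here the point $v$ may be negative on $R$.

\begin{lemma}[Elimination]\label{hit}
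Let $W$ be a coordinate subspace, $x\in P$, $v\in x+W$ and $h\in W$.
Let $R$ be an index set and $a\in\R^R_{>0}$.
Suppose that $x_R>\zero$, $\sum_{j\in R}x_j/a_j\le2n$, $|v_R|\le a$, $h_R\ne\zero$, and
\[|h_j|\le n^{-6}v_j\|h/a\|_R\qquad\forall j\notin R.\]
Then one circuit step with direction in $W$ leads to a point $x'$ that has a zero coordinate in $R$ and satisfies
\[\sum_{j\in R}x'_j/a_j\le1+\sum_{j\in R}x_j/a_j,\qquad x'_j\le x_j+v_j/n\quad\forall j\notin R.\]
\end{lemma}

\subsection{Singular Subspaces and Well-Conditioned Vertices}

Let $\phi,\psi$ be Euclidean seminorms on a space $W$ with no common nonzero null vector.
Simultaneous diagonalization gives a decomposition $W=W^>\oplus W^\le$, orthogonal for both seminorms, with $\phi>\psi$ on $W^>\setminus\{\zero\}$ and $\phi\le\psi$ on $W^\le$.
We call this \emph{splitting $W$ along $\phi>\psi$}, and we always list $W^>$ first.
The number $C(\phi>\psi):=\dim W^>$ is the least codimension of a subspace on which $\phi\le\psi$.

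The next lemma follows from the standard volume bound for polytopes with few vertices.

\begin{lemma}\label{vertex}
Let $\Pi=\{h:\pr{a_i}{h}\le1,\ i\in[N]\}$ be a polytope in a Euclidean space of dimension $D\ge1$.
Suppose that $N$, all $\|a_i\|$, and all $\|h\|$ for $h\in\Pi$ are at most $\rho$.
Then some vertex of $\Pi$ has $D$ tight constraints whose normals have determinant at least $\rho^{-2D}$ in absolute value.
For any set $B$ of $t\ge1$ of these constraints, there is a subspace of dimension at least $t/2$ on which
$\|h\|\le\rho^{10D/t}\,\|(\pr{a_i}{h})_{i\in B}\|$.
\end{lemma}

\section{Agreeing with the Trapped Coordinates}\label{sec:game}

This section concerns vectors in $\R^T$, where $|T|\le n$, and does not involve the matrix $A$.
Later, $T$ will be a set of trapped coordinates scaled so that $x^*_T=\one$, and $V\subseteq\R^T$ will be a space of permitted shifts of the target.
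We have little control over where a walk towards a target ends, so we let an adversary choose the endpoint.

Call $Z\subseteq T$ \emph{$\theta$-free in $V$} if every $t\in\R^Z$ extends to some $h\in V$ with $\|h\|\le\theta\|t\|$.

\begin{definition}\label{def:request}
Let $x\in\R^T_{\ge0}$.
A \emph{request of width $\nu$} for $V$ at $x$ is a tuple $(u,Z,G,Y)$ with $Z,G\subseteq T$ such that
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} $u\in\one+V$, \ $\Theta^{-1}\one\le u\le\Gamma\one$, and $x\le\Gamma u$;
\item\label{R2} $u_Z=x_Z$, \ $u_G\ge2x_G$, and $Z$ is $\Theta$-free in $V$;
\item\label{R3} $Y$ is a subspace of $V[Z]$ of codimension at most $\nu$, and $\|h/u\|_{T\setminus G}\le n^{-20}\|h/u\|_G$ for all $h\in Y$.
\end{enumerate}
An \emph{answer} is any $x'$ with $\zero\le x'\le n^6u$ and $x'_Z=x_Z$.
\end{definition}

The width will be the contribution of $T$ to the dimension in which we apply Lemma~\ref{descent}.

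\begin{proposition}\label{game}
Fix a subspace $V_0\subseteq\R^T$, a number $K\le n$, and a vector $\zero\le x\le n^3\one$.
Consider a game of $3\gamma$ rounds.
In each round the adversary names a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+K$, we make a request for $V$ at $x$, and the adversary replaces $x$ by an answer.
We can play so that the widths sum to $\tO(n+MK)$, where $M$ is the number of times that $V$ changes.
\end{proposition}

The requests are generated from the following structure.

\begin{definition}
A \emph{frame of width $\nu$} for $V$ consists of disjoint sets $Z,G,O\subseteq T$ with $|O|\le\nu_0$, a positive vector $w\in\one+V$, a vector $z\in V[Z]$, and a subspace $Y\subseteq V[Z\cup O]$ of codimension at most $\nu$ in $V[Z]$, such that
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} $w_j/4\le z_j\le w_j$ on $G$, \ $0\le z_j\le w_j$ on $O$, and $|z_j|\le w_j/\Gamma$ elsewhere;
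\item\label{F2} $\|h/w\|_{T\setminus G}\le\Gamma^{-1}\|h/w\|_G$ for all $h\in Y$.
\end{enumerate}
For $a\ge1$, let $w\langle a\rangle$ be $w$ with its coordinates in $G\cup O$ multiplied by $a$.
\end{definition}

The coordinates in $Z$ are frozen.
Moving along $z$ raises those in $G$ and hardly changes the others, apart from the few exceptions in $O$.
We will turn a frame into a narrower one using a single request.
The intermediate object is the following.

\begin{definition}
Let $x\in\R^T_{\ge0}$ and $Z\subseteq T$.
A \emph{near-agreement of width $\nu$} with $(x,Z)$ consists of a positive vector $y\in\one+V$, a set $J\subseteq T\setminus Z$, and a subspace $Y'\subseteq V[Z]$ of codimension at most $\nu$.
Writing $d:=y-x$, we require that $d_Z=\zero$, that $x\le n^{14}y$, that $|d_j|\ge y_j/Q$ on $J$, and that
\begin{equation}\label{eq:near}
|h_j|\le\frac{y_j}{4n}\|h/d\|_J\qquad\text{for all $h\in Y'$ and all $j$ with $j\notin J$ or $d_j<0$.}
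\end{equation}
\end{definition}

\subsection{From a Frame to a Near-Agreement}

\begin{lemma}\label{use}
Consider a frame of width $\nu$, a number $1\le a\le\Lambda$, and a vector $\zero\le x\le aw$ with $x_Z=w_Z$.
There is a point $u\in\one+V$ with $u_Z=x_Z$ and $u_G\ge2x_G$ that satisfies \ref{R3} and has the following property.
For every answer $x'$ there is a near-agreement $(y,J,Y')$ with $(x',Z)$ of width $(1-\xi)\nu+\nu_0$.
Both $u$ and $y$ lie between $w/Q$ and $n^{19}w\langle a\rangle$.
\end{lemma}

\begin{proof}
Condition \ref{R3} follows from \ref{F2} and the stated bounds on $u$.
We will choose $u,y\in w+V[Z]$, and we rescale so that $w=\one$.
Let $I:=T\setminus(Z\cup G\cup O)$.
Split $V[Z\cup O]=E^+\oplus E$ along $\|h\|_G>an^{10}\|h\|_I$, and let $D:=\dim E$.

If $D\le\nu/2$, take $u:=\one+8az$, $y:=\one+an^7z$, $J:=G$ and $Y':=E^+$.
On $G$ we have $x'_j\le9an^6$, so $y_j/2\le d_j\le2an^7$.
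Hence $\|h\|_I\le2n^{-3}\|h/d\|_G$ on $E^+$, which gives \eqref{eq:near}.
The codimension is at most $\nu/2+\nu_0$, and the other conditions follow from \ref{F1}.
From now on, assume $D>\nu/2$.

\emph{Step 1: requesting a corner.}
Equip $E$ with the norm $\|\cdot\|_I$.
Apply Lemma~\ref{vertex} with $\rho=2n$ to $\{h\in E:|h_j|\le1\ \forall j\in I\}$.
After possibly negating the resulting vertex $h^*$, at least half of its $D$ constraints read $h^*_j=-1$.
Let $I_0:=\{j\in I:h^*_j=-1\}$.
We obtain $E_1\subseteq E$ with $\dim E_1\ge D/4$ and
\begin{equation}\label{eq:corner}
\|h\|_I\le n^{21}\max_{j\in I_0}|h_j|\qquad\forall h\in E_1.
\end{equation}
For $\lambda\in[0,1]$ let $u^\lambda:=\one+(1-\lambda)h^*$, so that $\lambda\le u^\lambda_j\le2$ on $I$.
Set
\[\tau:=2n^6,\qquad\eta:=1/\log\tau,\qquad\lambda_0:=n^{-40/\eta},\qquad u:=u^{\lambda_0}+an^{11}z.\]
Since $\|h^*\|_G\le an^{10.5}$, we have $2a\le u_j\le2an^{11}$ on $G$.
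On $I$ we have $|u_j-u_j^{\lambda_0}|\le\lambda_0/2$.
So $u$ obeys the stated bounds, and every answer satisfies $x'_j\le\tau u^{\lambda_0}_j$ on $I$.

\emph{Step 2: matching the answer.}
Let $I_1:=\{j\in I:u^0_j\le1/(8\tau)\}\supseteq I_0$.
For $j\in I_1$ we have $x'_j\le1/4$, and $\lambda\mapsto u^\lambda_j$ has slope in $[1/2,1]$.
Choose a grid $\mathcal L\subset[\lambda_0,1]$ of $O(\log^2n)$ points, with $\min\mathcal L\le2\lambda_0$, $\max\mathcal L\ge1/2$ and consecutive ratios at most $1.1$, such that
\begin{equation}\label{eq:grid}
|u^\lambda_j-x'_j|\ge\lambda/n^2\qquad\forall j\in I_1,\ \lambda\in\mathcal L.
\end{equation}
This is possible because \eqref{eq:grid} excludes only an $O(1/n)$ fraction of each interval $[t,1.04t]$.
Consider the symmetric polytope
\[\Pi:=\big\{h\in E_1:\ \lambda^{1-\eta}|h_j|\le|u^\lambda_j-x'_j|\quad\forall j\in I_1,\ \lambda\in\mathcal L\big\}.\]
The constraints for $\min\mathcal L$ give $|h_j|\le2\tau n^{-40}$ on $I_0$.
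By \eqref{eq:corner}, $\|h\|_I\le1/(32\tau)$ on $\Pi$.
We claim that for all $h\in\Pi$ and $\lambda\in\mathcal L$,
\begin{equation}\label{eq:safe}
\lambda^{1-\eta}|h_j|\le u^\lambda_j/4\qquad\text{if $j\in I\setminus I_1$, or if $j\in I_1$ and $x'_j>u^\lambda_j$.}
\end{equation}
The first case holds because $u^\lambda_j\ge1/(8\tau)$.
In the second case, let $\lambda'\ge\lambda$ be the largest grid point with $u^{\lambda'}_j<x'_j$.
Then $x'_j-u^{\lambda'}_j\le\lambda'/10$, so $|h_j|\le(\lambda')^\eta/10$.
Also $\lambda'<x'_j\le\tau u^\lambda_j$ and $\lambda\le u^\lambda_j$.
Thus $\lambda^{1-\eta}|h_j|\le\tau^\eta u^\lambda_j/10=u^\lambda_j/5$, proving the claim.

By \eqref{eq:grid}, Lemma~\ref{vertex} applies to $\Pi$ with $\rho=n^{42}$.
Each tight constraint at the resulting vertex $h$ reads $\pm\lambda^{1-\eta}h_j=x'_j-u^\lambda_j$.
At least a $1/(2|\mathcal L|)$ fraction of the selected constraints share the same $\lambda$ and the same sign.
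Fix these, put $g:=\pm\lambda^{1-\eta}h$, and let $I_2$ be the corresponding set of coordinates.
Then $u^\lambda+g$ agrees with $x'$ on $I_2$.
The lemma also gives $E_2\subseteq E_1$ and $1\le\kappa\le n^{O(\log^2n)}$ with
\[\dim E_2\ge\frac{D}{16|\mathcal L|}\ge\xi\nu,\qquad\|h\|_I\le\kappa\|h\|_{I_2}\quad\forall h\in E_2.\]

\emph{Step 3: the near-agreement.}
Define
\[\delta:=\frac{\lambda_0}{n^3\kappa},\qquad y:=u^\lambda+(1-\delta)g+an^{18}z,\qquad J:=G\cup I_1,\qquad Y':=Y+E_2,\]
and let $d:=y-x'$.
On $I$, the term $an^{18}z$ is at most $\delta\lambda_0/(2n^2)$ in absolute value.
This gives the following facts.
\begin{itemize}
\item On $I_1$, $d_j$ has the sign of $u^\lambda_j-x'_j$ and $|d_j|\ge\delta\lambda_0/(2n^2)$. On $I_2$, $|d_j|\le2\delta$.
\item If $j\in I\setminus I_1$, or if $j\in I_1$ and $d_j<0$, then $y_j\ge u^\lambda_j/2\ge\lambda_0/2$ by \eqref{eq:safe}, and $x'_j\le32\tau^2y_j$.
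\item On $G$, $x'_j\le2an^{17}$ and $an^{18}/5\le y_j\le2an^{18}$. On $O$, $y_j\ge u_j$. On $I$, $y_j\le5$.
\end{itemize}
It remains to check \eqref{eq:near} and the width.
Let $h=h^1+h^2$ with $h^1\in Y$ and $h^2\in E_2$, and let $\beta:=\|h/d\|_J$.
By \ref{F2} and the properties of $E$ and $E_2$,
\[\|h^1\|_I\le\Gamma^{-1}\big(2an^{18}\beta+an^{10}\|h^2\|_I\big),\qquad\|h^2\|_I\le\kappa\big(2\delta\beta+\|h^1\|_I\big).\]
Hence $\|h^1\|_I\le\delta\beta$ and $\|h^2\|_I\le3\kappa\delta\beta$.
So $\|h\|_I\le4\lambda_0\beta/n^3$, which gives \eqref{eq:near} because $h$ vanishes on $Z\cup O$.
Taking $h=\zero$ shows that the sum $Y+E_2$ is direct, so its codimension is at most $(1-\xi)\nu$.
\end{proof}

\subsection{From a Near-Agreement to a Frame}

We now make the agreement exact, and then look for a scale that separates the small coordinates from the others.
We inspect $\gamma$ scales, which is the source of the loss $\nu_0$.

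\begin{lemma}\label{clean}
Let $(y,J,Y')$ be a near-agreement of width $\nu$ with $(x,Z)$.
Then there is a frame $(Z\cup Z^+,G,O,w,z,Y)$ of width $\nu+2\nu_0$ such that $w$ agrees with $x$ on $Z\cup Z^+$ and
\[x\le Qw,\qquad w\ge\Delta^{-3}y,\qquad w\langle\Lambda\rangle\le n^{17}y.\]
Moreover, every $t\in\R^{Z^+}$ extends to some $h\in V[Z]$ with $\|h/y\|\le\Delta^3\|t/y\|_{Z^+}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact agreement.}
Equip $Y_0:=\{h\in Y':\sum_{j\in J}h_j/d_j=0\}$ with $\|h/d\|_J$, which is a norm by \eqref{eq:near}.
The polytope $\{h\in Y_0:-h_j/d_j\le1\ \forall j\in J\}$ lies in the ball of radius $2n$.
Let $h^*$ be the vertex given by Lemma~\ref{vertex} with $\rho=2n$, and let $B\subseteq J$ index its selected constraints.
(If $Y_0=\{\zero\}$, take $h^*=\zero$ and $B=\emptyset$.)
Put $v:=y+h^*$.
Then $v_B=x_B$.
If $j\in J$ and $d_j>0$, then $v_j\ge x_j$; for all other $j$, \eqref{eq:near} gives $|h^*_j|\le y_j/2$.
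Therefore
\[\min\{x,y/2\}\le v\le n^{16}y.\]

\emph{Step 2: choosing a scale.}
For $0<t\le1$, consider the quadratic form
\[M_t(h):=\|h/d\|_B^2+\Big\|\frac{th}{v+ty}\Big\|^2\qquad(h\in Y_0).\]
It is nondecreasing in $t$.
In an orthonormal basis, its determinant is at least $(2n)^{-4n}$ by the choice of $B$.
It is at most $n^{O(n)}$, because $\|h/y\|\le2n^{14}\|h/d\|_J$.
Average over the $\gamma$ pairs $(\alpha,\beta)=(\Gamma^{-2i-2},\Gamma^{-2i})$, $i\in[\gamma]$.
For one of them, the sets
\[G:=\{j:v_j<\alpha y_j\},\qquad O:=\{j:\alpha y_j\le v_j<\beta y_j\},\qquad I:=\{j:v_j\ge\beta y_j\}\supseteq Z\]
satisfy $|O|+\log(\det M_\beta/\det M_\alpha)\le\nu_0$.
So there is a subspace $Y_1\subseteq Y_0$ of codimension at most $\nu_0$ on which $h_O=\zero$ and $M_\beta\le2M_\alpha$.

Let $\|h\|_*^2:=\|h/d\|_{B\cap I}^2+\|h/y\|_G^2$.
On $B\cap G$ we have $d_j\ge y_j/2$.
For $h\in Y_1$ it follows that
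\[\tfrac14\beta^2\|h/v\|_I^2\le M_\beta(h)\le2M_\alpha(h)\le10\|h\|_*^2+2\alpha^2\|h/v\|_I^2.\]
Thus $\|\cdot\|_*$ is a norm on $Y_1$, and
\begin{equation}\label{eq:gap}
\beta\|h/v\|_I\le7\|h\|_*\qquad\forall h\in Y_1.
\end{equation}

\emph{Step 3: freezing coordinates.}
Split $Y_1=Y_3\oplus Y_2$ along $\|h/y\|_G>n^{-2}\|h\|_*$.
On $Y_2$ we have $\|h\|_*\le2\|h/d\|_{B\cap I}$.
Among the functionals $h\mapsto h_j/d_j$ on $Y_2$ with $j\in B\cap I$, choose a basis of largest absolute determinant, and let $Z^+$ index it.
By Cramer's rule, $\|h\|_*\le2n\|h/d\|_{Z^+}$ on $Y_2$.
Together with \eqref{eq:gap} and $|d_j|\ge y_j/Q$, this proves the extension property.

Let $Y:=Y_1[Z^+]$.
Its codimension in $V[Z\cup Z^+]$ is at most that of $Y_1$ in $V[Z]$, hence at most $\nu+1+\nu_0$.
If $h=h^3+h^2\in Y$ with $h^i\in Y_i$, then $h^2=-h^3$ on $Z^+$, so $\|h^2\|_*\le2n\|h^3\|_*$.
By orthogonality,
\begin{equation}\label{eq:dom}
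\|h\|_*\le3n\|h^3\|_*\le3n^3\|h/y\|_G\qquad\forall h\in Y.
\end{equation}

\emph{Step 4: the frame.}
Let $g\in Y_2$ satisfy $g_{Z^+}=d_{Z^+}$.
Then $\|g\|_*\le2n^{3/2}$ and $\|g/y\|_G\le1/4$.
Set
\[z:=\alpha(y-v-g),\qquad w:=v+z.\]
On $Z\cup Z^+$ we have $z_j=0$ and $w_j=x_j$.
On $G\cup O$ we have $\alpha y_j/2\le z_j\le2\alpha y_j$.
On $I$, \eqref{eq:gap} gives $|z_j|\le n^2\Gamma^{-2}v_j$.
These estimates imply \ref{F1} and the three stated bounds on $w$.
Finally, $w_j\le3\alpha y_j$ on $G$, so \eqref{eq:gap} and \eqref{eq:dom} give, for $h\in Y$,
\[\|h/w\|_{T\setminus G}\le2\|h/v\|_I\le42n^3\beta^{-1}\|h/y\|_G\le126n^3\Gamma^{-2}\|h/w\|_G.\]
This proves \ref{F2}.
\end{proof}

\subsection{Playing the Game}

\begin{proof}[Proof of Proposition~\ref{game}]
To \emph{use} a frame with parameter $a$ means to request the point $u$ of Lemma~\ref{use}, with the frame's $Z$, $G$ and $Y$, and then to apply Lemma~\ref{clean} to the resulting near-agreement.
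This produces a new frame of width $(1-\xi)\nu+3\nu_0$.

We keep a stack of frames in positions $0,\dots,4r-1$.
Initially it holds only the frame with $w=\one$, $z=\zero$, $Z=G=O=\emptyset$ and $Y=\{\zero\}$, which has width $n$.
Frames in positions below $2r$ are used with respect to $V_0$, and the others with respect to the current $V$.
A frame or request for $V_0$ is also one for $V$, with width larger by at most $K$.
In each round we do the following.
\begin{enumerate}
\item If $V$ has changed, discard the frames in positions above $2r$.
\item While the top frame has been used twice, discard it.
\item Use the top frame, with $a=Q$ the first time and $a=\Lambda$ the second time. Push the new frame, unless the stack is full.
\end{enumerate}

\emph{The requests are valid.}
If a frame with vector $w$ is used with parameter $a$, then the requested point is at most $Qw\langle a\rangle$, and the new vector $w'$ satisfies $w'\langle\Lambda\rangle\le Qw\langle a\rangle$ and $w'\ge\Delta^{-4}w$.
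At the first use we have $x\le Qw$ by Lemma~\ref{clean}.
From then until the second use, all requested points are at most $Q^{4r+1}w$, and their frozen sets contain $Z$.
So $x\le\Lambda w$ and $x_Z=w_Z$ at the second use, and Lemma~\ref{use} applies both times.

By induction on the position, all points $u$ and $y$ lie between $\Delta^{-16r}\one$ and $Q^{4r}\one$.
Together with $x\le\Lambda w\le\Lambda Qu$, this gives \ref{R1}.
It also shows that the extension in Lemma~\ref{clean} has $\|h\|\le\Delta^{20r}\|t\|$.
Hence if $Z$ is $\theta$-free with $\theta\ge1$, then $Z\cup Z^+$ is $\Delta^{21r}\theta$-free: extend on $Z$ first and then correct on $Z^+$.
All frozen sets are therefore $\Delta^{84r^2}$-free, which gives \ref{R2}.

\emph{The widths are small.}
Let $\nu_1:=1+3\nu_0/\xi=\tO(n/\gamma)$.
Since $(1-\xi)^rn\le1$, a request has width at most $\nu_1+K$ if it comes from position $r$ or higher, and at most $\nu_1+1$ if it comes from position $3r$ or higher.

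A frame in position $r$ or $3r$ cannot be discarded by rule (ii), since this would take at least $2^r>3\gamma$ rounds.
So the stack is never empty, and each position below $r$ is used at most once.
After the start or a change of $V$, the position in use rises by one per round until it reaches $3r$, and it stays at least $3r$ until the next change.
The total width is thus at most $rn+3r(M+1)K+3\gamma(\nu_1+1)=\tO(n+MK)$.
\end{proof}

\section{Sweeping the Untrapped Coordinates}\label{sec:sweep}

In this section $W:=\ker(A)$, and the variables are partitioned as $T\cup H$.
We are given points $x^0,x^*\in P$ and a vector $f^0\in W$ with
\begin{equation}\label{eq:setup}
x^*_T=\one,\qquad x^0_T\le n^3\one,\qquad f^0_H>\zero,\qquad\|f^0\|_T\le\eps\Delta^{-3}.
\end{equation}
A \emph{sweep} is a circuit walk through points $x^0,x^1,\dots,x^{3\gamma}$, and its part from $x^t$ to $x^{t+1}$ is a \emph{round}.
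The \emph{floor} at time $t$ is $f^t:=\Gamma^tf^0$.
A coordinate $j\in H$ is \emph{low} at time $t$ if $x^t_j\le n^4x^*_j+f^t_j$, and \emph{high} otherwise.
For $j\in H$ define the scales
\[\sigma^t_j:=\begin{cases}x^*_j+f^0_j&\text{if $j$ is low at time $t$,}\\x^t_j&\text{otherwise,}\end{cases}\qquad\qquad s_j:=x^0_j+x^*_j+\Delta^3f^0_j.\]
Split $W=W_s\oplus W'$ along $\|h/s\|_H>\eps^{-1}\|h\|_T$.
At the scales of this sweep, the directions in $W_s$ have almost no effect on $T$.

\begin{proposition}\label{sweep}
There is a sweep with $x^{3\gamma}_T\le n^6\Gamma\one$ in which every round has the following properties.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item\label{S1} Low coordinates stay low, and a coordinate that stays high shrinks by a factor of at least $\Gamma$.
\item\label{S2} If there are high coordinates, at least one of them becomes low.
\end{enumerate}
Its length is
\[\tO\big(n+\gamma(q+\chi)+K\min\{\gamma,\ q+n/\gamma\}\big),\]
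where $\chi$ is the number of $j\in H$ that are low at the end and have $x^*_j>f^0_j$, and
\[q:=C\big(\|h/\sigma^{3\gamma}\|_H>\eps\|h\|_T\big)-\dim W_s,\qquad K:=C\big(\|h/(x^*+f^0)\|_H>\eps\|h\|_T\big).\]
\end{proposition}

By \ref{S1}, we have $s\ge\sigma^0\ge\sigma^1\ge\dots\ge(x^*+f^0)_H$.
In particular, $q\ge0$ and $q+\dim W_s\le K$.

To describe the permitted shifts of the target, define for $\sigma\in\R^H_{>0}$ the quadratic form
\[\Psi_\sigma(y):=\min_{h\in W}\big\{\|h/\sigma\|_H^2+\eps^{-2}\|h_T-y\|^2\big\}\qquad(y\in\R^T).\]
It grows when $\sigma$ decreases, and its eigenvalues lie in $[0,\eps^{-2}]$.
A subspace $V\subseteq\R^T$ is \emph{$\sigma$-valid} if $\Psi_\sigma(y)\le\Gamma^{-20}\|y\|^2$ on $V$.
In that case the minimizer $\hat y\in W$, which is linear in $y$, satisfies
\begin{equation}\label{eq:lift}
\|\hat y_T-y\|\le\eps\|y\|,\qquad\|\hat y/\sigma\|_H\le\Gamma^{-10}\|y\|\qquad\forall y\in V.
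\end{equation}

\subsection{A Single Round}

\begin{lemma}\label{round}
Suppose that \ref{S1} has held up to time $t<3\gamma$.
Let $V$ be $\sigma^t$-valid, and let $(u,Z,G,Y)$ be a request of width $\nu$ for $V$ at $x^t_T$.
Let $X$ be the set of low coordinates with $x^*_j>f^t_j$, and let $q':=\max\{0,\dim W-\dim V-\dim W_s\}$.
Then, for some $0\le\rho\le\dim W_s$, there is a round of length $\tO(1+\nu+q'+|X|+\rho)$ that satisfies \ref{S1} and \ref{S2} and for which $x^{t+1}_T$ is an answer.
If $V$ is $\sigma^{t+1}$-valid, then at least $\rho-|X|$ coordinates become low.
\end{lemma}

\begin{proof}
Write $x:=x^t$, $f:=f^t$, $g:=x^*+f$, $g':=x^*+n^{50}f$ and $\delta:=\Gamma^{-2}$.
Let $L$ and $R$ be the sets of low and high coordinates, and let $S:=L\setminus X$.

\emph{Step 1: targets that respect $Z$.}
Let $\sigma$ be any scale for which $V$ is valid.
Since $Z$ is $\Theta$-free and $\eps\Theta\le1/2$, the map $V\ni y\mapsto\hat y_Z$ has a linear right inverse of norm at most $2\Theta$.
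Subtracting the corresponding vector $\hat y$ defines a linear map $\pi:W\to W[Z]$ with
\begin{equation}\label{eq:pi}
\|\pi h-h\|_T+\|(\pi h-h)/\sigma\|_H\le6\Theta\|h\|_Z.
\end{equation}
Also $\dim W[Z]=\dim W-|Z|$ and $\dim V[Z]=\dim V-|Z|$.
For $1\le\theta\le n^{50}$, let
\[v(\theta,\sigma):=x+\pi\big(x^*+\theta f+\widehat{u-\one}-x\big)\in x+W[Z].\]
The restriction of $x^*+\theta f+\widehat{u-\one}$ to $T$ is within $\eps\Gamma^2$ of $u$, and $u_Z=x_Z$.
By \eqref{eq:lift}, \eqref{eq:pi} and \ref{R1}, the point $v=v(\theta,\sigma)$ satisfies
\begin{equation}\label{eq:target}
u/2\le v_T\le2u,\qquad|v_j-x^*_j-\theta f_j|\le\Gamma^{-8}\sigma_j\quad\forall j\in H.
\end{equation}
Below, $\hat y$ and $\pi$ always refer to $\sigma^t$.
Note that $\sigma^t\le g$ on $L$ and $\sigma^t=x$ on $R$.

\emph{Step 2: a target in a small coordinate subspace.}
Split $W_s=U\oplus U'$ along $\|z/x\|_R>n^{-20}\delta\|z/g\|_L$, and let $\rho:=\dim U$.
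By the definition of $W_s$,
\begin{equation}\label{eq:strong}
\|z\|_T\le\eps\big(\|z/x\|_R+\|z/g\|_L\big)\qquad\forall z\in W_s.
\end{equation}
For $y\in Y$ and $z\in U'$, put $h:=\pi(\hat y+z)$ and $\beta:=\|y/u\|_G+\|z/g\|_L$.
Then $\|y\|\le2\Gamma\beta$ and $y_Z=\zero$.
So \eqref{eq:lift}, \eqref{eq:pi} and \eqref{eq:strong} bound both $\|(h_T-y)/u\|$ and $\|(h-z)/\sigma^t\|_H$ by $\Gamma^{-8}\beta$.
Consequently,
\begin{equation}\label{eq:control}
\beta\le2\big(\|h/u\|_G+\|h/g\|_L\big),\qquad\|h/u\|_{T\setminus G}\le2n^{-20}\beta,\qquad\|h/x\|_R\le2n^{-20}\delta\beta.
\end{equation}
In particular, the map $(y,z)\mapsto h_{G\cup L}$ is injective.
The vectors $h$ of this form with $h_X=\zero$ thus make up a subspace $E\subseteq W[Z]$ of codimension at most $d:=\nu+q'+\rho+|X|$.

Let $v:=v(n^5,\sigma^t)$.
By \ref{R2} and \eqref{eq:target}, $v_j\ge x_j$ on $G\cup S$.
Let $h$ be an optimal vertex of
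\[\min\Big\{\sum_{j\in G\cup S}h_j/v_j:\ h\in E,\quad v_j+h_j\ge x_j\ \ \forall j\in G\cup S\Big\}.\]
It exists because the feasible region is pointed, contains $\zero$, and has $h_j/v_j\ge-1$ on $G\cup S$.
The optimal value is nonpositive, so $\|h/v\|_{G\cup S}\le2n$ and hence $\beta\le n^7$.
Define
\[v':=(1-\delta)(v+h)+\delta x.\]
By \eqref{eq:target} and \eqref{eq:control}, $v+h$ is nonnegative outside $R$ and is at least $-\delta x/2$ on $R$.
So $v'\in P$.
The points $v'$ and $x$ agree on $Z$ and on the coordinates of the tight constraints, which have rank at least $\dim E$ on $W[Z]$.
Hence $v'-x$ lies in a coordinate subspace of $W[Z]$ of dimension at most $d$.

Apply Lemma~\ref{descent} in this subspace.
After $\tO(d)$ steps we reach a point $\bar x$ with
\[\bar x_T\le5n^4u,\qquad\bar x_j\le2n^3g'_j\quad(j\in L),\qquad\bar x_j\le n^3(g'_j+2\delta x_j)\quad(j\in R).\]

\emph{Step 3: eliminations.}
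If $R=\emptyset$, then $\rho=0$ and we stop.
Otherwise let $a:=3n^3\delta x_R$.
We maintain a set $R'$, which starts as $\{j\in R:\delta x_j>g'_j\}$ and loses a coordinate as soon as that coordinate is zero at the current point.
Initially $\bar x\le a$ on $R'$ and $\bar x\le3n^3g'$ on $R\setminus R'$.
Let $\sigma'$ denote $\sigma^t$ with its entries in $R\setminus R'$ replaced by those of $x^*+f^0$.

As long as $|R\setminus R'|<\max\{1,\rho-|X|\}$ and $V$ is $\sigma'$-valid, apply Lemma~\ref{hit} in $W[Z]$ with the set $R'$, the weights $a$, and $v:=v(n^{50},\sigma')$.
By \eqref{eq:target}, $|v_j|\le a_j$ on $R'$, and $g'_j/2\le v_j\le2g'_j$ on $H\setminus R'$.
There are at most $\max\{1,\rho\}\le n$ applications, so the weighted sum in that lemma stays at most $2n$.
The direction $h$ is chosen as follows.
\begin{itemize}
\item If $|R\setminus R'|<\rho-|X|$, take $z\in U\setminus\{\zero\}$ such that $h:=\pi z$ vanishes on $X\cup(R\setminus R')$. Put $\omega:=\|z/x\|_R/\delta$, so that $\|z/g\|_L<n^{20}\omega$. By \eqref{eq:pi} and \eqref{eq:strong}, and since $v_j\ge n^{50}g_j/4$ on $S$,
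\[\|h/a\|_{R'}\ge\frac{\omega}{6n^3},\qquad\|h/v\|_S\le5n^{-30}\omega,\qquad\|h/v\|_T\le\Gamma^{-1}\omega.\]
\item Otherwise $R'=R$, and we take $h:=x-v$, where $x$ is still the point at the start of the round. Then $\|h/a\|_R\ge\Gamma^2/(6n^3)$, while $|h_j|\le2\Gamma v_j$ outside $R$.
\end{itemize}
In both cases the hypothesis of Lemma~\ref{hit} holds.

Let $x^{t+1}$ be the final point.
On $T$ it is at most $(5n^4+2)u$, and it agrees with $x$ on $Z$, so it gives an answer.
On $H\setminus R'$ it is at most $4n^3g'\le n^4x^*+\Gamma f$, so these coordinates are low.
On $R'$ it is at most $2na\le x/\Gamma$.
This proves \ref{S1}.

The loop cannot stop while $R'=R$, since then $\sigma'=\sigma^t$.
This proves \ref{S2}.
Finally, $\sigma^{t+1}\le\sigma'$.
So if $V$ is $\sigma^{t+1}$-valid, the loop stopped with $|R\setminus R'|\ge\rho-|X|$.
\end{proof}

\subsection{Bounding the Number of Steps in a Sweep}

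\begin{proof}[Proof of Proposition~\ref{sweep}]
Call an eigenvalue \emph{small} if it is at most $\eps^2$.
On a subspace of $W$ where $\|h/\sigma\|_H\le\eps\|h\|_T$, the map $h\mapsto h_T$ is injective and $\Psi_\sigma(h_T)\le\eps^2\|h\|_T^2$.
Hence $\Psi_\sigma$ has at least
\begin{equation}\label{eq:small}
\dim W-C\big(\|h/\sigma\|_H>\eps\|h\|_T\big)
\end{equation}
small eigenvalues.
Let $V_0$ be spanned by the eigenvectors with small eigenvalue for the scale $(x^*+f^0)_H$.
Then $\dim V_0\ge\dim W-K$.

At time $0$, and at each time $t$ at which the current $V$ is not $\sigma^t$-valid, we choose a new $V$.
It is spanned by $V_0$ and by the eigenvectors with small eigenvalue of the restriction of $\Psi_{\sigma^t}$ to $V_0^\perp$.
Then $\Psi_{\sigma^t}(y)\le2\eps^2\|y\|^2$ on $V$, so $V$ is valid.
By interlacing and \eqref{eq:small}, $\dim V\ge\dim W-\dim W_s-q$.
By \eqref{eq:lift}, $\dim V\le\dim W\le\dim V_0+K$.
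We take the requests from Proposition~\ref{game} and answer them by Lemma~\ref{round}.
This defines a sweep with the stated properties.

We next bound the number $M$ of changes of $V$, using the nondecreasing potential $\det(\Psi_{\sigma^t}+\eps^2\mathrm{Id})$.
Between two choices of $V$, the form $\Psi_{\sigma^t}+\eps^2\mathrm{Id}$ grows on some vector by a factor of at least $\Gamma^{-20}/(3\eps^2)\ge1/\eps$.
The potential therefore grows by at least the same factor.

Let $y\in\R^T$ be orthogonal to the restriction of $W'$ to $T$, and let $h\in W$ have component $z$ in $W_s$.
Then $\|h/s\|_H\ge\eps^{-1}\|z\|_T$ and $\|h_T-y\|\ge\|y\|-\|z\|_T$.
It follows that $\Psi_{\sigma^0}(y)\ge\eps^{-2}\|y\|^2/2$.
So at most $\dim W-\dim W_s$ eigenvalues start below $\eps^{-2}/2$.
By \eqref{eq:small}, at least $\dim W-\dim W_s-q$ eigenvalues are still small at the end.
Thus at most $q$ of the sorted factors of the determinant grow by more than a factor of $2$, and none grows by more than $\eps^{-5}$.
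As $\log(1/\eps)\ge\gamma$, we get
\[M\le\min\{3\gamma,\ 5q+n/\gamma\}.\]

It remains to sum the bound of Lemma~\ref{round}.
The widths sum to $\tO(n+MK)$.
In every round $q'\le q$ and $|X|\le\chi$.
Each coordinate becomes low at most once, so the values $\rho$ sum to at most $n+3\gamma\chi$ over the rounds after which $V$ remains valid.
Each of the at most $M+1$ other rounds has $\rho\le K$.
\end{proof}

\section{The Circuit Diameter Bound}\label{sec:bound}

Fix a vertex $x^*$.
A coordinate $j$ is \emph{trapped} at $x$ if $x_j\le n^3x^*_j$.
The columns of $A$ in $\supp(x^*)$ are linearly independent, so $x^*$ is the only point of $P$ at which every coordinate is trapped.

\begin{proposition}\label{phase}
Let $x^\circ\in P\setminus\{x^*\}$.
For some integer $k\ge1$, there is a circuit walk of length $\tO(\gamma k)$ from $x^\circ$ to a point at which all coordinates trapped at $x^\circ$ are trapped, together with at least $k/2$ further ones.
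\end{proposition}

To prove this, delete the coordinates with $x^\circ_j=x^*_j=0$, and let $W$ be the kernel of the remaining matrix.
Let $T$ and $H$ be the sets of trapped and untrapped coordinates at $x^\circ$, and let $e:=x^\circ-x^*$.
Then $x^*_T>\zero$, $|e_T|\le n^3x^*_T$ and $\zero<x^\circ_H\le2e_H$.
The number of events above the level $\mu>0$ is
\[N(\mu):=\big|\{j\in H:x^*_j>\mu e_j\}\big|+C\big(\|h/e\|_H>\mu\|h/x^*\|_T\big).\]
This function is nonincreasing and at most $2n$.
The map $h\mapsto h_H$ is injective on $W$, because $T\subseteq\supp(x^*)$.
Hence $N(\mu)\ge\dim W$ for small $\mu$.

\subsection{An Amortized Bound over Sweeps}

\begin{lemma}\label{amortized}
If $\dim W\ge\gamma$, then there is a $\mu>0$ with $k:=N(\mu)\ge\gamma$ such that $\tO(\gamma k)$ circuit steps lead from $x^\circ$ to a point $x$ with
\[x_T\le n^3x^*_T,\qquad x_H\le\max\{n^3x^*_H,\ \mu e_H/\Gamma\}.\]
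\end{lemma}

\begin{proof}
\emph{Choosing the level.}
Let $l_0\ge1$ be the least integer with $N(\eps^{4l_0})\ge\gamma$.
Let $l\ge l_0$ be the least integer with $N(\eps^{4l+4})\le2N(\eps^{4l})$.
Then $l-l_0\le\log(2n)$.
Set $\mu:=\eps^{4l}$ and $k:=N(\mu)$.
Call $j\in H$ \emph{exceptional} if $x^*_j>\eps^4\mu e_j$.
There are at most $2k$ exceptional coordinates.

\emph{The walk.}
We perform sweeps $i=0,\dots,\ell$ with initial floors $\phi_ie$, where $\phi_i:=\mu\Delta^{\ell-i-3}$.
Here $\ell$ is the largest integer not exceeding $\lceil n/\gamma\rceil$ for which $\phi_0\le\eps^2$.
Sweep $i$ uses a partition $T_i\cup H_i$, starting with $T_0:=T$.
Let $L_i$ consist of $T_i$ and the coordinates that are low at the end of sweep $i$, and put
\[T_{i+1}:=T_i\cup\{j\in L_i\cap H:\ x^*_j\ge\eps^{-2}\phi_{i+1}e_j\}.\]
After each sweep we apply Lemma~\ref{descent} with $v=x^*$ and $\delta=\Gamma^{-2}$, at a cost of $\tO(n)$.
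This traps all of $T_i$ and, if $i<\ell$, all of $T_{i+1}$.
It increases no coordinate beyond $n^3x^*_j$.
Also $\|\phi_ie/x^*\|_{T_i}\le n^4\eps^2$.
So \eqref{eq:setup} holds for each sweep once the coordinates in $T_i$ are rescaled.

\emph{All coordinates end in $L_\ell$.}
Let $j\in L_{i-1}\setminus T_i$.
At the start of sweep $i$ we have $x_j\le n^4x^*_j+\Delta^4\phi_ie_j$.
In $2\gamma$ rounds the floor rises by a factor of $\Delta^2$, and a coordinate that stays high shrinks by at least this factor.
So $j$ is low by then.
Applying \ref{S2} to the last $\gamma$ rounds shows that $L_i\supseteq L_{i-1}$, and that $L_i$ either contains all coordinates or has at least $\gamma$ new ones.
This settles the case $\ell=\lceil n/\gamma\rceil$.

Otherwise $\mu\Delta^{\ell-2}>\eps^2$.
As $\mu\le\eps^4$, this gives $\ell\ge2p$ and $\mu>\Delta^{2-2\ell}$.
A coordinate outside $L_\ell$ would have been high throughout, so it would end at $x_j\le2\Delta^{-3\ell-3}e_j\le\mu e_j$.
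This is a contradiction, because the final floor is $\mu e$.
In both cases, the last descent yields the claimed bounds on $x$.

\emph{The length.}
Let $q_i$, $\chi_i$, $K_i$ and $s_i$ be the quantities of Section~\ref{sec:sweep} for sweep $i$.
Let $\sigma_i$ be its final scale, and let $d_i$ be the dimension of its space $W_s$.
Since $T\subseteq T_i$ and $H_i\subseteq H$,
\[q_i+d_i\le K_i\le N(\eps\phi_i)\le2k.\]

A coordinate counted by $\chi_i$ is exceptional, and it belongs to $T_{i+2p}$ if that sweep exists.
Hence $\sum_i\chi_i\le4pk$.

For $i\le\ell-3p$, let
\[B_i:=\{j\in H_i:\ x^*_j\ge\eps^3\sigma_{i,j}\ \text{ or }\ j\in T_{i+3p}\}.\]
Since $\sigma_{i,j}\ge\phi_ie_j$, every member of $B_i$ is exceptional.
A member of the first kind lies in $L_{i+p}$ by \ref{S1}, and hence in $T_{i+5p}$ if that sweep exists.
So each coordinate belongs to at most $5p$ of the sets $B_i$, and $\sum_i|B_i|\le10pk$.

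Now let $j\in H_i\setminus B_i$, and consider the start of sweep $i+3p$.
If $j\in L_{i+3p-1}$, then $x_j\le n^4x^*_j+\Delta^4\eps^3\phi_ie_j$.
Otherwise $x_j\le\eps^3\sigma_{i,j}$ by \ref{S1}.
Either way, $s_{i+3p,j}\le\eps^2\sigma_{i,j}$.
For $h\in W[B_i]$ we therefore have
\[\|h/s_{i+3p}\|_{H_{i+3p}}\le\eps^{-1}\|h/x^*\|_{T_{i+3p}}\quad\Longrightarrow\quad\|h/\sigma_i\|_{H_i}\le\eps\|h/x^*\|_{T_i}.\]
Comparing codimensions gives
\[q_i\le d_{i+3p}-d_i+|B_i|.\]
The differences telescope, and each of the last $3p$ sweeps has $q_i\le2k$.
Thus $\sum_iq_i=O(pk)$.

Finally, $K_i\ge\gamma$ forces $\eps\phi_i<\eps^{4l_0-4}$, and hence $\ell-i=O(p\log n)$.
For these $\tO(1)$ sweeps, the last term in Proposition~\ref{sweep} is at most $2k\gamma$.
For all other sweeps it is at most $\gamma q_i+n$.
The total length is therefore $\tO(n^2/\gamma+\gamma k)$.
This is $\tO(\gamma k)$, because $n^2\le\gamma^3$ and $\gamma\le k$.
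\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Proposition~\ref{phase}]
Suppose first that $\dim W<\gamma$, and take $k:=1$.
Apply Lemma~\ref{descent} with $v=x^*$ and $\delta=n^{-10}$.
If this traps no new coordinate, apply Lemma~\ref{hit} with $R=H$, $a=\delta x^\circ_H$, $v=x^*$ and $h=e$.
Its hypothesis holds because $\|e/a\|_H\ge n^{10}/2$.
Afterwards a coordinate of $H$ is zero, and $x_T\le(n^3+1)x^*_T$.
Another descent, with $\delta=1/2$, traps all these coordinates.
The walk has length $\tO(\gamma)$.

Now suppose that $\dim W\ge\gamma$, and follow the walk of Lemma~\ref{amortized}.
Write $k=k_1+k_2$ according to the two terms of $N(\mu)$, and let $a:=\mu e_H/\Gamma$.
Let $R$ be the set of coordinates that are still untrapped, so that $x^*_j\le x_j\le a_j$ on $R$.
No coordinate with $x^*_j>\mu e_j$ lies in $R$, so $|H\setminus R|\ge k_1$.

There is a subspace of $W$ of dimension $k_2$ on which $\|h/x^*\|_T\le\Gamma^{-1}\|h/a\|_H$.
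While $|H\setminus R|<k_2$, choose a nonzero $h$ in this subspace that vanishes on $H\setminus R$, apply Lemma~\ref{hit} with $v=x^*$, and remove the new zero coordinates from $R$.
After at most $n$ steps we have $|H\setminus R|\ge\max\{k_1,k_2\}\ge k/2$, and $x_j\le(n^3+1)x^*_j$ outside $R$.
A descent with $\delta=1/2$ traps all coordinates outside $R$.
These additional $\tO(n)$ steps are within the bound, since $n\le\gamma k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $x$ is not a vertex, then $\supp(x)$ contains the support of an elementary vector with a negative entry.
A step along it lowers the dimension of $\{h\in\ker(A):\supp(h)\subseteq\supp(x)\}$.
So we reach a vertex in at most $n-m$ steps.

Keep only the columns in the supports of this vertex and of $x^*$.
There are at most $2m$ of them, and a circuit walk for this submatrix is also one for $A$.
Apply Proposition~\ref{phase} repeatedly, with $n$ replaced by the maximum of $2m$ and a large constant, until we arrive at $x^*$.
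The values of $k$ sum to at most $4m$, and $\gamma=O(m^{2/3})$.
This part of the walk thus has length $O(m^{5/3}\,\polylog\, m)$.
\end{proof}

\appendix

\section{Omitted Proofs}\label{app}

We use the standard \emph{conformal decomposition} (see~\cite{DKNV24} or~\cite[Lemma~2.2]{N26}).
It writes any vector $h$ of a subspace $W$ as a sum of at most $\dim W$ elementary vectors $g$ of $W$, each with $g_jh_j\ge0$ and $|g_j|\le|h_j|$ for all $j$.

\begin{proof}[Proof of Lemma~\ref{descent}]
Let $y$ be the current point, let $J:=\{j:y_j>n^3v_j\}$, and let $\Phi:=\sum_{j\in J}y_j/x_j$.
The set $J$ will only shrink, so it stays inside $\supp(x)$.
If $J\ne\emptyset$, some term $g$ of a conformal decomposition of $v-y$ has $-\sum_{j\in J}g_j/x_j\ge\Phi/(2d)$.
The maximal step length along $g$ is at least $1$ by conformality.
It is at most $2d$, since the coordinates in $J$ remain nonnegative.
A coordinate that increases therefore ends at most at $2dv_j\le n^3v_j$.
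So $J$ gains no element, and $\Phi$ is multiplied by at most $1-1/(2d)$.
Initially $\Phi\le n$, so $\Phi\le\delta$ after $O(d\log(n/\delta))$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hit}]
Let $\ell(y):=\sum_{j\in R}y_j/a_j$ and $\omega(y):=\sum_{j\in R}|y_j|/a_j$.
Scale $h$ so that $\|h/a\|_R=1$ and $\ell(h)\le0$, and put $d:=h+n^{-6}(v-x)$.
Then $\ell(d)\le n^{-5}$, $\omega(d)\ge1/2$, and
\begin{equation}\label{eq:off}
-n^{-6}x_j\le d_j\le2n^{-6}v_j\qquad\forall j\notin R.
\end{equation}
Both $\ell$ and $\omega$ are additive over a conformal decomposition of $d$, which has at most $n$ terms.
So some term $g$ satisfies $\ell(g)+n^{-3}\le4n^{-2}\omega(g)$.
Since $\ell(g)\ge-\omega(g)$, we get $\omega(g)\ge n^{-3}/2$.
The negative entries of $g$ contribute $(\omega(g)-\ell(g))/2\ge\omega(g)/3$ to $\omega(g)$.

Let $\alpha>0$ be maximal subject to $(x+\alpha g)_R\ge\zero$.
Then $\alpha\,\omega(g)/3\le\ell(x)\le2n$, so $\alpha\le12n^4$ and $\alpha\,\ell(g)\le24/n\le1$.
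By conformality, $g$ also obeys \eqref{eq:off}.
Hence $0\le x_j+\alpha g_j\le x_j+v_j/n$ outside $R$.
So $x+\alpha g$ is the endpoint of a circuit step, and it has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{vertex}]
The polar of $\Pi$ is the convex hull of the $a_i$.
It contains a cross-polytope of radius $1/\rho$, so its volume is at least $\rho^{-D}/D!$.
Its facets correspond to the vertices of $\Pi$.
By Carath\'eodory's theorem, it is covered by at most $N^D$ simplices, each spanned by $\zero$ and $D$ normals that are tight at a common vertex.
One of these simplices has determinant at least $\rho^{-2D}$ in absolute value.

Consider the matrix formed by $t$ of its normals.
By Hadamard's inequality, the product of its $t$ singular values is at least $\rho^{-3D}$.
Each of them is at most $\rho^2$.
Let $\varsigma$ be the $\lceil t/2\rceil$-th largest.
If $\varsigma<1$, then $\rho^{-3D}\le\rho^{2D}\varsigma^{t/2}$.
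In any case $\varsigma\ge\rho^{-10D/t}$, and the top $\lceil t/2\rceil$ right singular vectors span the required subspace.
\end{proof}

\end{document}
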